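# A STABLE MAXIMAL PROPERTY FOR CONIC QUADRATICALLY CONSTRAINED QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For conic quadratically constrained quadratic programming (CQCQP), Jin, Fang, Lu and Xing proposed to find a Lagrangian vector by maximizing a linear weight over the optimal set of a conic dual. They assume a copositiveness condition and the Robinson condition. We show that these assumptions do not suffice, and we introduce a new linear conic auxiliary problem. Under the Robinson condition, it returns Lagrangian vectors for every weight, without copositiveness, for almost every objective whose conic bound is attained at a feasible point. For the exact cone and a compact feasible set with the Robinson condition at all minimizers, we give a necessary and sufficient first-order condition for convergence to the vectors of maximal weight. This condition always holds when the minimizer is unique. An error bound covers relaxations with a gap, provided a vector of maximal weight has an approximate certificate. Finally, under the original assumptions it is NP-hard to find even a feasible point, although the certificate lies in a tractable cone and the Lagrangian vectors form only a segment.

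**Key words:** *conic quadratically constrained quadratic programming; conic programming; KKT condition; maximal property; error bound*

**Mathematics Subject Classification:** *90C20, 90C26, 90C46, 90C60*

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, $\mathcal S^n_+$ for the positive semidefinite ones and $\mathcal N^n$ for the entrywise nonnegative ones. Throughout, $\mathcal K\subset\mathbb R^m$ is a closed, convex, pointed cone with interior points, and $\mathcal K^*$ is its dual. We study

$$\min\ f(x)=x^TA_0x+2b_0^Tx+c_0\quad\text{s.t.}\quad g(x)\in\mathcal K,\qquad\text{(CQCQP)}$$

where $g_i(x)=x^TA_ix+2b_i^Tx+c_i$ and all $A_i\in\mathcal S^n$. The choice $\mathcal K=\mathbb R^m_+$ gives ordinary quadratically constrained quadratic programming (QCQP).

Sturm and Zhang [17] reformulated such problems over the cone of quadratic functions that are nonnegative on the feasible set. Global optimality conditions of copositive type appear in Lu et al. [11], Bomze [2] and Bomze, Jeyakumar and Li [3]. Kim and Kojima [9] compare the conditions arising from semidefinite and doubly nonnegative relaxations. Wang and Kılınç-Karzan [18] give conditions for exactness of the semidefinite relaxation, and Cifuentes et al. [5] study when exactness survives perturbation. Minimizers are usually extracted from a primal relaxation by a rank condition; see Nie [16].

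Lu et al. [11] found a dual method that needs no rank condition. Suppose that a KKT solution of a QCQP satisfies the copositiveness condition and the linear independence constraint qualification (LICQ). Its Lagrangian vector is then the largest optimal vector of the conic dual, so a second conic problem finds it.

Jin, Fang, Lu and Xing [8] carried this over to CQCQP. Their main result, the extended maximal property [8, Theorem 3.2], asserts that the Robinson condition can replace LICQ: for any $h\in\operatorname{int}\mathcal K$, every maximizer of $h^T\lambda$ over the dual optimal set is a Lagrangian vector.

This assertion is false as printed (Example 3.1), although the LICQ version is correct. The method is also limited in two ways. Copositiveness can fail on an open set of objectives, and nothing is recovered when the relaxation has a gap. We address these points by doubling the variables and adding a proximal term to the second conic problem. Our results are as follows.

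1. Under the Robinson condition, Theorem 3.2 bounds the distance from the solutions of the new problem to the Lagrangian vectors. It needs only an approximate and weaker form of copositiveness. If a vector of maximal weight satisfies this with defect $\delta$, the error can be made $O(\sqrt\delta)$ for polyhedral cones, and also at nondegenerate points for second-order and semidefinite cones.
2. For any admissible approximating cone and almost every objective, copositiveness can be dropped. If the conic bound is attained at a feasible point satisfying the Robinson condition, the new problem yields the conclusion of [8] for every $h$ (Theorem 3.5).
3. For the exact cone, a compact feasible set and the Robinson condition at all minimizers, Theorem 3.6 treats every objective. It replaces copositiveness by a necessary and sufficient first-order condition.
4. Unless P = NP, no polynomial-time method can solve CQCQP under the assumptions of [8], even with a certificate in $\mathcal S_+^{n+1}+\mathcal N^{n+1}$, invertible Hessians and a one-dimensional set of Lagrangian vectors (Theorem 4.4).

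Section 2 sets up the conic problems and proves two estimates. Section 3 contains the maximal properties. Section 4 gives the algorithm, an example and the hardness result, and Section 5 concludes.

## 2 KKT Conditions and Linear Conic Problems

Let $F=\{x: g(x)\in\mathcal K\}\ne\emptyset$. Let $f^*$ be the optimal value and $X^*$ the set of global minimizers. The Lagrangian is

$$L(x,\lambda)=f(x)-\lambda^Tg(x)=x^TA(\lambda)x+2b(\lambda)^Tx+c(\lambda).$$

The set of Lagrangian vectors at $x\in F$ is

$$\Lambda(x)=\{\lambda\in\mathcal K^*:\ \nabla_xL(x,\lambda)=0,\ \lambda^Tg(x)=0\}.$$

We call $(x^*,\lambda^*)$ a KKT solution if $x^*\in F$ and $\lambda^*\in\Lambda(x^*)$. In that case

$$L(x,\lambda^*)=f(x^*)+(x-x^*)^TA(\lambda^*)(x-x^*).\tag{2.1}$$

At a given point $x^*\in F$ we abbreviate

$$y=g(x^*),\qquad J=\nabla g(x^*)\in\mathbb R^{m\times n},\qquad \gamma=\nabla f(x^*).$$

The *Robinson condition* at $x^*$ says that $y+Ju_0\in\operatorname{int}\mathcal K$ for some $u_0$.

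Fix a weight $h\in\operatorname{int}\mathcal K$. Scaling $h$ changes no maximizer, so we assume that $\mathcal K$ contains the unit ball around $h$. Then

$$\|\nu\|\le h^T\nu\qquad(\nu\in\mathcal K^*).\tag{2.2}$$

Put $v(x)=\sup\{h^T\lambda:\lambda\in\Lambda(x)\}$. A vector of $\Lambda(x)$ attaining $v(x)$ is called *$h$-maximal*.

We identify a quadratic function on $\mathbb R^n$ with its coefficient matrix in $\mathcal S^{n+1}$. Thus $\mathcal S_+^{n+1}$ consists of the quadratic functions that are nonnegative everywhere. Let $\mathcal D$ be the cone of those that are nonnegative on $F$. A KKT solution satisfies the *copositiveness condition* of [8] if $L(\cdot,\lambda^*)-f(x^*)\in\mathcal D$.

A closed convex cone $\mathcal C$ is *admissible* if $\mathcal S_+^{n+1}\subset\mathcal C\subset\mathcal D$ and $\nu^Tg\in\mathcal C$ for all $\nu\in\mathcal K^*$. The last requirement can be met by adding these functions to a given closed cone. The sum is closed whenever $g(\hat x)\in\operatorname{int}\mathcal K$ for some $\hat x$, because evaluation at $\hat x$ bounds $\nu$.

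The two problems of [8] are

$$\sigma^*=\sup\{\sigma:\ L(\cdot,\lambda)-\sigma\in\mathcal C,\ \lambda\in\mathcal K^*\},\qquad\text{(COD1)}$$

$$\max\{h^T\lambda:\ L(\cdot,\lambda)-\sigma^*\in\mathcal C,\ \lambda\in\mathcal K^*\}.\qquad\text{(COD2)}$$

For admissible $\mathcal C$ we have $\sigma^*=\sup\{\sigma:f-\sigma\in\mathcal C\}\le f^*$, and $\sigma^*=f^*$ when $\mathcal C=\mathcal D$.

For $\mu\in\mathcal K^*$, define the KKT residual at $x^*$ by

$$\operatorname{res}(\mu)=\mu^Ty+\|\gamma-J^T\mu\|^2.$$

It is nonnegative and vanishes exactly on $\Lambda(x^*)$.

The case $\rho=\Delta=0$ of the next lemma is essentially the valid part of the argument in [8]. Our proof uses a convex inner approximation of $F$, like the one in the moving balls method [1].

**Lemma 2.1** (Domination)**.** *Let the Robinson condition hold at $x^*\in F$, and let $\rho\ge0$. There is a constant $C$, depending only on $f,g,\mathcal K,h,x^*$ and $\rho$, with the following property. If $\lambda\in\mathcal K^*$, $0\le\Delta\le1$ and*

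$$L(x,\lambda)-f(x^*)+\rho\|x-x^*\|^2+\Delta\ge0\qquad(x\in F),\tag{2.3}$$

*then some $\mu\in\lambda+\mathcal K^*$ satisfies $h^T\mu\le C$ and $\operatorname{res}(\mu)\le C\Delta$.*

*Proof.* Choose $\beta\ge0$ with $\|(u^TA_iu)_{i=1}^m\|\le\beta\|u\|^2$ for all $u$. Put $a=\|A_0\|+\rho+1$ and

$$\phi(u)=y+Ju-\beta\|u\|^2h,\qquad \psi(u)=\Delta+\gamma^Tu+a\|u\|^2-\lambda^T\phi(u).$$

The map $\phi$ is $\mathcal K$-concave and $\psi$ is convex. By the scaling of $h$, we have $g(x^*+u)-\phi(u)\in\mathcal K$. Hence $\phi(u)\in\mathcal K$ implies $x^*+u\in F$, and then (2.3) gives $\psi(u)\ge0$.

For small $t>0$,

$$\phi(tu_0)=(1-t)y+t\,(y+Ju_0-t\beta\|u_0\|^2h)\in\operatorname{int}\mathcal K.$$

So we can fix $u_1$ and $\kappa>0$ with $\phi(u_1)-\kappa h\in\mathcal K$. This is the Slater condition for the convex problem $\min\{\psi(u):\phi(u)\in\mathcal K\}$. The multiplier theorem for convex problems [12, §8.3] therefore gives $\nu\in\mathcal K^*$ with $\psi\ge\nu^T\phi$ on $\mathbb R^n$. For $\mu=\lambda+\nu$ this reads

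$$\mu^T\phi(u)\le\Delta+\gamma^Tu+a\|u\|^2\qquad(u\in\mathbb R^n).\tag{2.4}$$

Taking $u=u_1$ gives $h^T\mu\le C_0:=(1+|\gamma^Tu_1|+a\|u_1\|^2)/\kappa$. Minimizing the right side minus the left side of (2.4) over $u$ gives

$$\mu^Ty+\frac{\|\gamma-J^T\mu\|^2}{4(a+\beta h^T\mu)}\le\Delta.$$

Thus $C=C_0+4(a+\beta C_0)$ works. □

When $\Lambda(x^*)\neq\emptyset$, residuals are converted into distances by

$$\omega(t)=\sup\{\operatorname{dist}(\mu,\Lambda(x^*)):\ \mu\in\mathcal K^*,\ \operatorname{res}(\mu)\le t\}.$$

The following estimates are of a standard kind (see [4]). We include their proofs.

**Lemma 2.2.** *Let the Robinson condition hold at $x^*$ and let $\Lambda(x^*)\ne\emptyset$. Then $\Lambda(x^*)$ is compact, $\omega$ is finite, and $\omega(t)\to\omega(0)=0$ as $t\downarrow0$. Moreover, $\omega(t)=O(\sqrt t)$ in each of these cases:*

*(i) $\mathcal K$ is polyhedral;*

*(ii) $J$ has full row rank;*

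*(iii) $\mathcal K$ is a product of second-order and semidefinite cones, and $x^*$ is nondegenerate, that is, $J^T$ is injective on the span of $\Phi=\mathcal K^*\cap y^\perp$.*

*Proof.* If $\operatorname{res}(\mu)\le t$, then

$$\mu^T(y+Ju_0)\le t+(\|\gamma\|+\sqrt t)\|u_0\|.\tag{2.5}$$

So the sublevel sets of the residual in $\mathcal K^*$ are compact. They decrease to $\Lambda(x^*)$, which proves the first assertions.

Case (i) follows from Hoffman's bound [7]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. In case (ii), use $\|J^T(\mu-\lambda^*)\|\le\sqrt t$ for $\lambda^*\in\Lambda(x^*)$.

In case (iii), we first show $\operatorname{dist}(\mu,\Phi)=O(\sqrt t)$ block by block. This is clear for a block in which $y$ is zero or interior.

- In a semidefinite block, choose an orthonormal basis with $y=\operatorname{diag}(y_1,0)$ and $y_1\succ0$. Then $\operatorname{tr}\mu_{11}=O(t)$ and $\|\mu_{12}\|_F^2\le\operatorname{tr}\mu_{11}\operatorname{tr}\mu_{22}=O(t)$.
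- In a second-order block, scale so that $y=(1,e)$ with $\|e\|=1$. For $\mu=(\mu_0,\bar\mu)$ we have $\|\bar\mu+\mu_0e\|^2\le2\mu_0\,\mu^Ty=O(t)$.

Now take $\mu'\in\Phi$ within $O(\sqrt t)$ of $\mu$. Then $\|J^T(\mu'-\lambda^*)\|=O(\sqrt t)$, and injectivity gives $\|\mu'-\lambda^*\|=O(\sqrt t)$. □

## 3 Finding Lagrangian Vectors

We first show that COD2 can fail under the assumptions of [8, Theorem 3.2].

**Example 3.1.** Let $\mathcal K=\mathbb R^3_+$, $\mathcal C=\mathcal D$ and

$$f(x)=2x+x^2,\qquad g(x)=(x,\ x+x^2,\ 1-x)^T.$$

Then $F=[0,1]$, the only minimizer is $x^*=0$, and the Robinson condition holds with $u_0=1/2$. We have

$$\Lambda(0)=\{\lambda\ge0:\lambda_1+\lambda_2=2,\ \lambda_3=0\}.$$

The vector $\lambda^*=(2,0,0)$ gives $L=x^2$, so the copositiveness condition holds. The feasible set of COD2 is

$$\{\lambda\ge0:\ \lambda_3=0,\ \lambda_1+\lambda_2\le2,\ \lambda_1+2\lambda_2\le3\}.$$

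For $h=(1,3,1)$ the unique optimal solution is $(0,3/2,0)$, which is not in $\Lambda(0)$.

This solution is dominated by $(0,2,0)\in\Lambda(0)$. The proof in [8] takes a dominating Lagrangian vector to be feasible for COD2, and here none is.

We therefore enlarge the feasible set. Let $\mathcal C$ be admissible. Let $\widehat{\mathcal C}$ be a convex cone of quadratic functions of $(x,z)\in\mathbb R^{2n}$ with the following properties.

- (P1) It contains $\mathcal S_+^{2n+1}$, and it contains $q(x)$ and $q(z)$ for each $q\in\mathcal C$.
- (P2) Its members are nonnegative on $F\times F$.
- (P3) If $\Psi\in\widehat{\mathcal C}$, then $x\mapsto\Psi(x,x)$ belongs to $\mathcal C$.

One choice is

$$\widehat{\mathcal C}=\mathcal S_+^{2n+1}+\{q_1(x)+q_2(z):q_1,q_2\in\mathcal C\}.\tag{3.1}$$

For $\mathcal C=\mathcal D$ we may also take the cone $\widehat{\mathcal D}$ of all quadratic functions nonnegative on $F\times F$.

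Given $\rho,r,\tau\ge0$, define

$$\Psi_{\lambda,\sigma}(x,z)=L(x,\lambda)-\sigma+\rho\|x-z\|^2+r\,(f(z)-\sigma),$$

and consider the linear conic problem

$$\max\{h^T\lambda:\ \Psi_{\lambda,\sigma^*}+\tau\in\widehat{\mathcal C},\ \lambda\in\mathcal K^*\}.\qquad\text{(COD3)}$$

It uses no knowledge of $x^*$, and it equals COD2 when $\rho=r=\tau=0$. Minimized over $z$, the added terms form a Moreau envelope [14]. A large $r$ holds $z$ near the minimizers. The proximal term then offsets negative curvature of $L$ there without changing its gradient.

We say that a KKT solution $(x^*,\lambda^*)$ has a *$\delta$-certificate*, for the given $\rho$ and $r$, if

$$\Psi_{\lambda^*,f(x^*)}+\delta\in\widehat{\mathcal C}.\tag{3.2}$$

If $L(\cdot,\lambda^*)-f(x^*)\in\mathcal C$, then there is a $0$-certificate for all $\rho,r\ge0$.

**Theorem 3.2** (Stable maximal property)**.** *Let $(x^*,\lambda^*)$ be a KKT solution with a $\delta$-certificate, let the Robinson condition hold at $x^*$, and let $0\le\delta\le\tau\le1/2$. Then $0\le f(x^*)-\sigma^*\le\delta/(1+r)$, and $\lambda^*$ is feasible for COD3. Every feasible $\lambda$ satisfies*

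$$\operatorname{dist}(\lambda,\Lambda(x^*))\le v(x^*)-h^T\lambda+(1+\|h\|)\,\omega(2C\tau).\tag{3.3}$$

*Here $C$ is the constant of Lemma 2.1, which does not depend on $\mathcal C,\widehat{\mathcal C},r,\delta$ or $\tau$.*

*Suppose in addition that $\lambda^*$ is $h$-maximal. Then every feasible $\lambda$ whose value is within $\eta$ of the optimum satisfies*

$$\operatorname{dist}(\lambda,\Lambda(x^*))\le\eta+(1+\|h\|)\,\omega(2C\tau).\tag{3.4}$$

*If moreover $\tau=0$, then $\lambda^*$ is optimal and every optimal solution is an $h$-maximal vector of $\Lambda(x^*)$.*

*Proof.* Set $z=x$ in (3.2) and add $(\lambda^*)^Tg$. By (P3) and admissibility,

$$(1+r)(f-f(x^*))+\delta\in\mathcal C.$$

Together with $\sigma^*\le f^*\le f(x^*)$, this gives the bounds on $\sigma^*$. The function $\Psi_{\lambda^*,\sigma^*}+\tau$ exceeds the function in (3.2) by a nonnegative constant, so $\lambda^*$ is feasible.

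Let $\lambda$ be feasible. By (P2), setting $z=x^*$ gives (2.3) with

$$\Delta=\tau+(1+r)(f(x^*)-\sigma^*)\le2\tau.$$

Lemma 2.1 gives $\mu\in\lambda+\mathcal K^*$ with $\operatorname{dist}(\mu,\Lambda(x^*))\le\omega(2C\tau)$. By (2.2),

$$\|\mu-\lambda\|\le h^T\mu-h^T\lambda\le v(x^*)+\|h\|\,\omega(2C\tau)-h^T\lambda.$$

The triangle inequality proves (3.3).

If $\lambda^*$ is $h$-maximal, the optimal value is at least $v(x^*)$, and (3.4) follows. For $\tau=0$, (3.3) shows that $h^T\lambda\le v(x^*)$, with equality only if $\lambda\in\Lambda(x^*)$. □

The order $\sqrt\tau$ obtained from (3.4) and Lemma 2.2 cannot be improved. For $f=x+x^2$, $g=x$, $\mathcal K=\mathbb R_+$, $\mathcal C=\mathcal D$ and $\rho=r=0$, we have $\Lambda(0)=\{1\}$, while COD3 returns $1+2\sqrt\tau$.

The next corollary contains the LICQ maximal properties of [8, 11].

**Corollary 3.3** (Maximal property)**.** *Suppose that $\Lambda(x^*)=\{\lambda^*\}$ and that $(x^*,\lambda^*)$ has a $0$-certificate. Then every feasible $\lambda$ of COD3 with $\tau=0$ satisfies $\lambda^*-\lambda\in\mathcal K^*$. Hence $\lambda^*$ is the unique optimal solution for every $h$.*

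*Proof.* If the Robinson condition failed, separating $y+J\mathbb R^n$ from $\operatorname{int}\mathcal K$ would give a nonzero $\nu\in\mathcal K^*$ with $J^T\nu=0$ and $\nu^Ty=0$. Then $\lambda^*+\nu\in\Lambda(x^*)$, a contradiction. So the preceding proof applies with $\Delta=0$, and its vector $\mu$ must be $\lambda^*$. □

For COD2, the requirement that $\lambda^*$ be $h$-maximal cannot be replaced by any weaker condition on the first-order data.

**Proposition 3.4.** *Let $y\in\mathcal K$, $J$ and $\gamma$ satisfy the Robinson condition. Let $\Lambda$ be the corresponding set of Lagrangian vectors, and let $\lambda^*\in\Lambda$ not be $h$-maximal. There is an instance with these data at $x^*=0$, and with one further scalar constraint inactive at $0$, such that:*

*(a) the vector $(\lambda^*,0)$ satisfies the copositiveness condition;*

*(b) no optimal solution of COD2, with $\mathcal C=\mathcal D$ and weight $(h,1)$, is a Lagrangian vector at $0$.*

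*Proof.* Take $\lambda'\in\Lambda$ with $\alpha':=h^T\lambda'>\alpha:=h^T\lambda^*$. If $\gamma=0$, then (2.5) would give $\Lambda=\{0\}$. So $\gamma\ne0$ and $\alpha>0$. Put $s=\gamma^Tx$, $\theta=1/(2\alpha)$ and

$$f=s+\alpha s^2,\qquad g=y+Jx+s^2h,$$

and add the constraint $\theta^2-s^2\ge0$. We omit its multiplier, which is zero in all vectors below.

Since $f=(\lambda^*)^Tg$, part (a) holds, $\sigma^*=0$, and $0\le s\le\theta$ on the feasible set. A small positive multiple $x$ of $u_0$ is feasible and has $s=(\lambda^*)^T(y+Jx)>0$. For $\lambda\in\Lambda$ we have $L=(\alpha-h^T\lambda)s^2$. So a Lagrangian vector that is feasible for COD2 has value at most $\alpha$.

Now let $t=(1+\theta\alpha)/(1+\theta\alpha')<1$. Then

$$L(x,t\lambda')=s\,[\,1-t+(\alpha-t\alpha')s\,].$$

The bracket is affine in $s$, positive at $0$ and zero at $\theta$. Hence $t\lambda'$ is feasible for COD2. Its value $t\alpha'$ exceeds $\alpha$, which proves (b). □

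With large $\rho$ and $r$, this obstruction disappears for almost every objective, and so does the need for copositiveness.

**Theorem 3.5** (Maximal property without copositiveness)**.** *Fix $g$, $\mathcal K$ and an admissible cone $\mathcal C$. There is a Lebesgue null set $Z\subset\mathcal S^n\times\mathbb R^n$ such that the following holds whenever $(A_0,b_0)\notin Z$.*

*Let $x^*\in F$ satisfy $f(x^*)=\sigma^*$ and the Robinson condition. Then, for all sufficiently large $\rho$ and $r$ and for every $h\in\operatorname{int}\mathcal K$, the optimal solutions of COD3 with $\tau=0$ are exactly the $h$-maximal vectors of $\Lambda(x^*)$.*

For $\mathcal C=\mathcal D$, the assumption $f(x^*)=\sigma^*$ says only that $x^*$ is a global minimizer. The proof shows that quadratic growth can generically be certified within $\mathcal C$. Generic quadratic growth itself is a familiar phenomenon [6], and we use Minty's parametrization of monotone maps [13].

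*Proof.* Fix an integer $R\ge1$. For $t\ge0$, let $E_t$ consist of the pairs $(A,b)$ for which $q(x)=x^TAx+2b^Tx$ admits a point $\bar x\in F$ with $\|\bar x\|\le R$ and

$$q-q(\bar x)-t\|\cdot-\bar x\|^2\in\mathcal C.$$

These sets are closed and decrease in $t$. Put $E_+=\bigcup_{t>0}E_t\subset E_0$. We claim that $E_0\setminus E_+$ is null.

If $(A,b)\in E_0$ with point $\bar x$, then $(A+tI,\,b-t\bar x)\in E_t$. Suppose that also $(A,b')\in E_0$ with point $\bar x'$. Each point minimizes its own objective over $F$, so $(b-b')^T(\bar x-\bar x')\le0$. Therefore

$$\|(b-t\bar x)-(b'-t\bar x')\|\ge\|b-b'\|.$$

For fixed $A$, the map $b-t\bar x\mapsto b$ is thus well defined and 1-Lipschitz. It does not increase outer Lebesgue measure.

Let $W$ be a closed Euclidean ball in $\mathcal S^n\times\mathbb R^n$. Let $W_t$ be the concentric ball with radius larger by $t(\sqrt n+R)$. The section of $E_0\cap W$ at $A$ has measure at most that of the section of $E_t\cap W_t$ at $A+tI$. By Fubini's theorem, for $t>0$,

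$$|E_0\cap W|\le|E_t\cap W_t|\le|E_+\cap W|+|W_t\setminus W|.$$

Letting $t\downarrow0$ proves the claim. Let $Z$ be the union of the sets $E_0\setminus E_+$ over all $R$.

Now let $(A_0,b_0)\notin Z$ and $f(x^*)=\sigma^*$. Since $\mathcal C$ is closed, $f-f(x^*)\in\mathcal C$. Hence $(A_0,b_0)\in E_t$ for some $R$ and some $t>0$. The associated point is the only minimizer, so it equals $x^*$.

Let $\alpha=\max\{\|A(\mu)\|:\mu\in\Lambda(x^*)\}$. The set $\Lambda(x^*)$ is nonempty by Lemma 2.1 with $\lambda=0$ and $\Delta=0$, and compact by Lemma 2.2. For $\mu\in\Lambda(x^*)$, (2.1) gives

$$\begin{aligned}\Psi_{\mu,f(x^*)}(x,z)={}&\big[(x-x^*)^TA(\mu)(x-x^*)+\rho\|x-z\|^2+rt\|z-x^*\|^2\big]\\&+r\big[f(z)-f(x^*)-t\|z-x^*\|^2\big].\end{aligned}$$

If $\rho\ge2\alpha$ and $rt\ge2\alpha$, the first bracket is nonnegative on $\mathbb R^{2n}$. The second bracket lies in $\mathcal C$. So every $\mu\in\Lambda(x^*)$ has a $0$-certificate, and Theorem 3.2 completes the proof. □

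Copositiveness is not generic in this sense. For the constraints $x\ge0$, $1-x\ge0$ and any objective $ax^2+2bx$ with $-2b<a<0$, the minimizer is $0$. Its only Lagrangian is $ax^2$, which is not in $\mathcal D$.

For the exact cone we can also treat the exceptional objectives, including those with many minimizers. Let $\Omega(\rho,r,\tau)$ be the feasible set of COD3, and put

$$\Gamma=\mathcal K^*\cap\bigcap_{x\in X^*}\big(\Lambda(x)-\mathcal K^*\big).$$

This set depends only on first-order data at the minimizers.

**Theorem 3.6** (First-order characterization)**.** *Let $\mathcal C=\mathcal D$ and $\widehat{\mathcal C}=\widehat{\mathcal D}$. Suppose that $F$ is compact and that the Robinson condition holds at every point of $X^*$. Then, for every sufficiently large $\rho$:*

*(a) For each $\tau>0$, we have $\Gamma\subset\Omega(\rho,r,\tau)$ for all large $r$. If $\tau_k\to0$ and $\lambda_k\in\Omega(\rho,r_k,\tau_k)$, then $(\lambda_k)$ is bounded and its cluster points lie in $\Gamma$.*

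*(b) Let $x^*\in X^*$, and let $\tau\downarrow0$ with $r$ chosen as in (a). The optimal solutions of COD3 approach the set of $h$-maximal vectors of $\Lambda(x^*)$ if and only if one of these vectors lies in $\Gamma$. This is always so when $X^*=\{x^*\}$.*

*(c) If $f-f^*\ge\kappa\operatorname{dist}(\cdot,X^*)^2$ on $F$ for some $\kappa>0$, then $\Omega(\rho,r,0)=\Gamma$ for all large $r$. In that case (b) holds at $\tau=0$, with "belong to" in place of "approach".*

*Proof.* As before, $\Lambda(x)\ne\emptyset$ for $x\in X^*$. A vector $u_0$ verifying the Robinson condition at one point also verifies it nearby. So (2.5) and the compactness of $X^*$ bound these sets uniformly. Put

$$\rho_0=2\sup\{\|A(\mu)\|:\mu\in\Lambda(x),\ x\in X^*\},$$

and let $\rho\ge\rho_0$.

Let $\lambda\in\Gamma$ and $x,z\in F$. Take $\bar x\in X^*$ nearest to $z$, and $\mu\in\Lambda(\bar x)$ with $\mu-\lambda\in\mathcal K^*$. By (2.1),

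$$L(x,\lambda)\ge L(x,\mu)\ge f^*-\tfrac{\rho_0}{2}\|x-\bar x\|^2\ge f^*-\rho_0\|x-z\|^2-\rho_0\operatorname{dist}(z,X^*)^2.$$

Hence $\Gamma\subset\Omega(\rho,r,\tau)$ as soon as

$$\rho_0\operatorname{dist}(z,X^*)^2\le\tau+r\,(f(z)-f^*)\qquad(z\in F).$$

For $\tau>0$ this holds for large $r$, because $f-f^*$ is bounded away from zero on the compact set where the left side is at least $\tau$. Under the assumption of (c), it holds with $\tau=0$ and $r\ge\rho_0/\kappa$.

Conversely, let $\lambda_k\in\Omega(\rho,r_k,\tau_k)$ with $\tau_k\to0$. Setting $z=\bar x\in X^*$ gives (2.3) at $\bar x$ with $\Delta=\tau_k$. By Lemma 2.1 and (2.2), the sequence is bounded. A cluster point satisfies (2.3) with $\Delta=0$ at every $\bar x\in X^*$, so it lies in $\Gamma$ by Lemma 2.1. In particular $\Omega(\rho,r,0)\subset\Gamma$. This proves (a) and the set identity in (c).

For $\tau\le1$ the feasible sets are nonempty and compact. By (a), the cluster points of optimal solutions maximize $h^T\lambda$ over $\Gamma$. Each $\lambda\in\Gamma$ has some $\mu\in\Lambda(x^*)$ with $\mu-\lambda\in\mathcal K^*$. So $h^T\lambda\le v(x^*)$, and equality forces $\lambda=\mu$. The maximizers over $\Gamma$ are therefore $h$-maximal vectors of $\Lambda(x^*)$ exactly when $\Gamma$ contains one. This proves (b) and the rest of (c). □

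In Example 3.1 we have $f\ge x^2$ on $F$. By part (c), COD3 with large $\rho,r$ and $\tau=0$ returns the Lagrangian vector $(0,2,0)$.

## 4 Computation Scheme, Example and Complexity

The exact cones are intractable in general. With the choice (3.1), however, COD3 involves only $\mathcal K^*$, two copies of $\mathcal C$ and one semidefinite block of order $2n+1$. It is a semidefinite program whenever $\mathcal K^*$ and $\mathcal C$ are semidefinite representable.

**Algorithm 4.1.** Choose $\mathcal C$, $h$ and $\rho,r,\tau,\eta\ge0$.

STEP 1: Compute the value $\sigma^*$ of COD1. Stop if it is $-\infty$.

STEP 2: Find a feasible $\tilde\lambda$ of COD3 whose value is within $\eta$ of the optimum. Stop if there is none.

STEP 3: Return $\sigma^*$ and $\tilde\lambda$. If $A(\tilde\lambda)$ is invertible, also return $\tilde x=-A(\tilde\lambda)^{-1}b(\tilde\lambda)$.

**Theorem 4.2.** *Let $(x^*,\lambda^*)$ be a KKT solution with a $\delta$-certificate. Suppose that the Robinson condition holds at $x^*$, that $\lambda^*$ is $h$-maximal, and that $A(\mu)$ is invertible for every $h$-maximal $\mu\in\Lambda(x^*)$. There are constants $C',\epsilon_0>0$, depending only on $f,g,\mathcal K,h,x^*$ and $\rho$, such that for $\delta\le\tau\le\epsilon_0$ and $\eta\le\epsilon_0$ the algorithm returns $(\tilde x,\tilde\lambda)$ with*

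$$\|\tilde x-x^*\|+\operatorname{dist}(\tilde\lambda,\Lambda(x^*))\le C'\big(\eta+\omega(2C\tau)\big).$$

*If $\delta=\tau=\eta=0$, then $\tilde x=x^*$ is a global minimizer.*

*Proof.* By Theorem 3.2, Steps 1 and 2 succeed when $\eta>0$ or $\tau=0$. They also succeed in the remaining case. The cone (3.1) is closed, because the Robinson condition gives $F$ an interior point, so the three nonnegative summands of a convergent sequence are bounded. The feasible set of COD3 is then compact by Lemma 2.1.

We have (3.4) and $h^T\tilde\lambda\ge v(x^*)-\eta$. By compactness of $\Lambda(x^*)$, for small $\epsilon_0$ the vector $\tilde\lambda$ lies in a fixed neighborhood of the $h$-maximal vectors on which $\|A(\cdot)^{-1}\|$ is bounded. For any $\mu\in\Lambda(x^*)$,

$$2A(\tilde\lambda)(x^*-\tilde x)=\nabla_xL(x^*,\tilde\lambda)=J^T(\mu-\tilde\lambda).$$

The estimate now follows from (3.4). If $\delta=0$, then $f(x^*)=\sigma^*\le f^*$. □

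**Remark.** For $\delta>0$, the certificate shows only that $f(x^*)\le f^*+\delta/(1+r)$, and $\tilde x$ need not be feasible. In the generic situation of Theorem 3.5, the primal relaxation also determines $x^*$. The next example shows that Theorem 4.2 covers cases in which both the primal relaxation and COD2 fail.

**Example 4.3.** For $0\le\epsilon\le1/8$, let $\mathcal K=\mathbb R^5_+$ and

$$g=\big(x_1-x_1^2,\ \ x_2-x_2^2,\ \ \tfrac34-x_1-x_2,\ \ x_3,\ \ 1-x_3\big)^T,$$

$$f=x_1x_2+g_1+g_2+2x_3-x_3^2-\epsilon x_1.$$

Let $\mathcal C$ be generated by $\mathcal S^4_+$, $\mathcal N^4$, the $g_i$ and $x_3(1-x_3)$. The only global minimizer is $x^*=0$, and its only Lagrangian vector is $\lambda^*=(1-\epsilon,1,0,2,0)$. The Lagrangian

$$L(x,\lambda^*)=x_1x_2-\epsilon x_1^2-x_3^2$$

has an invertible Hessian and is not in $\mathcal D$. We use the identities

$$f-x_3^2+\tfrac34\epsilon=x_1x_2+g_1+g_2+2x_3(1-x_3)+\epsilon(g_3+x_2),\tag{4.1}$$

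$$L(\cdot,\lambda^*)+x_3^2+\epsilon=x_1x_2+\epsilon(1-x_1)^2+2\epsilon g_1.\tag{4.2}$$

*The primal relaxation.* It minimizes $\ell(f)$ over linear functionals $\ell\in\mathcal C^*$ with $\ell(1)=1$. The functional $\ell(q)=\frac14q(0,0,0)+\frac34q(1,0,0)$ is feasible and has value $-3\epsilon/4$. With (4.1), this gives $\sigma^*=-3\epsilon/4$.

For $\epsilon>0$, (4.1) forces $\ell(x_3^2)=\ell(x_2)=\ell(g_3)=0$ for every optimal $\ell$. The first moments of $\ell$ are therefore $(3/4,0,0)$. At this vertex of $F$ the gradient of $f$ is $(-\frac12-\epsilon,\frac74,2)$, so it is a strict local minimizer. It is not global.

*COD2.* Evaluation at $(0,0,1)$ shows that every feasible vector has $\lambda_4\le1+3\epsilon/4$, whereas $\lambda_4^*=2$.

*COD3.* We have $2\|x-z\|^2+2z_3^2-x_3^2\ge(x_3-2z_3)^2$. Hence (4.1) and (4.2) give a $\delta$-certificate with $\rho=r=2$ and $\delta=5\epsilon/2$. The constants in the proofs above can be chosen independently of $\epsilon$, since $g$ and $A_0$ are fixed, while $\gamma$ and $A(\lambda^*)^{-1}$ are bounded. With $\tau=\delta$ and $\eta=0$, Algorithm 4.1 returns $(x^*,\lambda^*)$ up to $O(\sqrt\epsilon)$ as $\epsilon\downarrow0$, and exactly when $\epsilon=0$.

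Theorem 4.2 asks for a certificate at an $h$-maximal vector, which is no restriction when $\Lambda(x^*)$ is a point. We now show that a certificate at some unspecified Lagrangian vector is not enough for any efficient method, already when $\Lambda(x^*)$ is a segment. The construction uses a Klee–Minty cube [10], together with Murty's idea [15] that a one-parameter family of linear objectives can expose exponentially many vertices.

**Theorem 4.4.** *Consider rational instances with $\mathcal K=\mathbb R^m_+$ and compact $F\subset\mathbb R^n_+$ that are promised to have a KKT solution $(x^*,\lambda^*)$ such that:*

*(i) the Robinson condition holds at $x^*$, and $\Lambda(x^*)$ is a segment;*

*(ii) $A(\lambda)$ is invertible for every $\lambda\in\Lambda(x^*)$;*

*(iii) $L(\cdot,\lambda^*)-f(x^*)\in\mathcal S_+^{n+1}+\mathcal N^{n+1}$.*

*Unless P = NP, no polynomial-time algorithm finds, for every such instance, a point $x$ with $g_i(x)\ge-1/200$ for all $i$.*

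*Proof.* We reduce from 3SAT with Boolean variables $X_1,\dots,X_k$, where $k\ge2$.

*The instance.* The variables are $x=(p,q,w)\in\mathbb R^{3k}$. Put $R_j=6^{k-j}$, $B=6^k$ and $\theta=4^{-k}$. Define the affine functions

$$\xi_j=\frac{p_j-q_j}2,\qquad \xi_{k+1}=0,\qquad e_j=\frac{p_j+q_j}2-R_j-2\xi_{j+1},$$

$$a_i=4B-\xi_1+\sum_{j=2}^k\xi_j+\theta\xi_i.$$

The objective is

$$f=\|e\|^2+k^2\|w\|^2+\sum_{i=1}^kw_ia_i.$$

The constraints are

$$p,q,w\ge0,\qquad g_0:=(B-\xi_1)\sum_iw_i\ge0,\qquad B^2-\|x\|^2\ge0,\qquad \tfrac1{20}-p_jq_j\ge0,$$

together with one constraint for each clause. Associate $q_j$ with the literal $X_j$ and $p_j$ with $\neg X_j$, and require the variables of each clause to sum to at least $3/4$. The instance has polynomial bit size.

Suppose that $x$ violates no constraint by more than $1/200$. Then each clause has a variable larger than $0.24$, while $p_jq_j\le0.055<0.24^2$. Setting $X_j$ true exactly when $q_j>0.24$ satisfies the formula.

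It remains to show that the promise holds whenever the formula is satisfiable. We could then decide 3SAT by running the algorithm for its polynomial time bound and checking the resulting assignment.

*The point $x^*$.* Fix a satisfying assignment. Let $\varepsilon_j=1$ if $X_j$ is true and $\varepsilon_j=-1$ otherwise. Starting from $\xi^*_{k+1}=0$, define

$$\xi_j^*=-\varepsilon_j(R_j+2\xi^*_{j+1}),\qquad p_j^*=|\xi_j^*|+\xi_j^*,\qquad q_j^*=|\xi_j^*|-\xi_j^*,\qquad w^*=0.$$

Backward induction gives $R_j/2\le R_j+2\xi^*_{j+1}\le3R_j/2$. Hence $\sum_j|\xi_j^*|<0.3B$, $e(x^*)=0$ and $f(x^*)=0$.

Let $s_j$ denote the variable $p_j$ if $\varepsilon_j=1$, and $q_j$ otherwise. At $x^*$ we have $s_j=0$, and the other variable of the pair is at least $1$. So $x^*$ is feasible. Its active constraints are exactly $s\ge0$, $w\ge0$ and $g_0\ge0$.

*Conditions (i) and (ii).* Since $B-\xi_1^*>0$, a small increase of all $s_j$ and $w_i$ verifies the Robinson condition. The gradients of $f$ and $g_0$ at $x^*$ have only $w$-components. So the multipliers of $s\ge0$ vanish, and the multiplier $\lambda_0$ of $g_0$ determines those of $w\ge0$:

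$$\mu_i=a_i(x^*)-\lambda_0(B-\xi_1^*).$$

We have $a_i(x^*)>3.4B$ and $B-\xi_1^*<1.3B$. Thus $\Lambda(x^*)$ is a segment on which $\lambda_0$ takes every value in $[0,2]$.

Put $\zeta=\xi-\xi^*$. Then $(e,\zeta,w)$ are affine coordinates centered at $x^*$. For $\lambda\in\Lambda(x^*)$,

$$L=\|e\|^2+k^2\|w\|^2+w^TT\zeta,\qquad T=\theta I+\mathbf 1\,(\lambda_0-1,1,\dots,1),\tag{4.3}$$

where $\mathbf 1$ is the all-ones column. Since $\det T=\theta^{k-1}(\theta+\lambda_0+k-2)>0$, this quadratic form is nonsingular.

*Condition (iii).* Define $t_{k+1}=0$ and $t_j=\varepsilon_j(1-t_{j+1})/2$. Backward induction gives $1-|t_j|\ge2^{-(k+1-j)}$. Hence, for $j\le k$, the number $t_j$ has sign $\varepsilon_j$ and satisfies $2^{-k}\le|t_j|<1$. Let $\lambda^*\in\Lambda(x^*)$ be the vector with $\lambda_0=1+t_1$.

Put $d=s-e$. Since $s_j=(p_j+q_j)/2+\varepsilon_j\xi_j$, we have

$$d_j=\varepsilon_j\zeta_j+2\zeta_{j+1},\qquad\zeta_{k+1}=0.$$

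Using $t_j+2|t_{j-1}|=1$ for the first identity, and solving the recursion for the second, we obtain

$$\sum_{j=1}^k|t_j|d_j=t_1\zeta_1+\sum_{j=2}^k\zeta_j,\qquad \zeta_i=\sum_{j\ge i}\pm2^{j-i}d_j.$$

Therefore $T\zeta=\Pi d$ for a matrix $\Pi$ with $\big|\Pi_{ij}-|t_j|\big|\le\theta2^{k-1}<2^{-k}$. So $0<\Pi_{ij}<2$ and $\|\Pi\|\le2k$. By (4.3),

$$L(x,\lambda^*)=\big[\|e\|^2+k^2\|w\|^2-w^T\Pi e\big]+w^T\Pi s.$$

The bracket is at least $(\|e\|-k\|w\|)^2$, so it lies in $\mathcal S_+^{n+1}$. The last term has nonnegative coefficients, so it lies in $\mathcal N^{n+1}$. □

## 5 Conclusion

Under copositiveness and the Robinson condition, COD2 is guaranteed to find a Lagrangian vector when the certified vector is $h$-maximal, and no weaker first-order condition suffices. The proximal problem COD3 removes both copositiveness and this restriction for almost every objective whose conic bound is attained at a point satisfying the Robinson condition. It also comes with an error bound for approximate certificates and inexact solutions. Theorem 4.4 shows that, unless P = NP, no polynomial-time scheme covers all instances allowed by the assumptions of [8].

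Our thresholds for $\rho$ and $r$ depend on the instance. Computable choices of these parameters for structured classes of CQCQP remain to be found.
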